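# The Optimal Competitive Ratio for Finding the Answers and Sources of Positive LDQL Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that executes a query over the Web of Linked Data pays for every URI that it looks up. We compare its lookups with the smallest set of lookups that would prove its output correct on the same Web. We study positive LDQL queries, which allow all of LDQL's navigation and nesting, with SPARQL patterns built from AND, UNION and GRAPH. Webs are finite and have no blank nodes. The client must return the answers and the documents that contribute to them.

We prove that the best competitive ratio of a deterministic client equals a parameter of the query, its *width*, which is a natural number or infinite. One algorithm attains every finite width, in polynomial time for each fixed query, and randomization gains at most a constant factor. The width is computable, so it is decidable whether a query can be executed instance-optimally.

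The width is finite if no test or subquery occurs under a Kleene star. With $d$ nested stars around tests and no subquery under a star, $O(c^{d+1})$ lookups suffice when the optimum is $c\ge1$, and some queries need that many. With subqueries under a star, no function of $c$ suffices in general. If only the answers are required, the existence of an instance-optimal client is undecidable.

## 1 Introduction

A query over the Web of Linked Data can be executed by link traversal. The client looks up some URIs, reads the retrieved documents, and finds further URIs in them. Hartig and Pérez [13] introduced the language LDQL for such queries. They call a query Web-safe if it can be executed with finitely many lookups, and they give a sufficient condition for this property. As future work, they propose a complexity analysis that reflects access by HTTP requests, and the design of efficient execution methods.

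A worst-case count of lookups says little here, because even a simple query may require every reachable document. A better question is whether a client wastes lookups on the Web that it actually faces. We therefore compare it with the best correct client for that very Web. A client that always stays within a constant factor of this benchmark is *instance-optimal* [9].

Our main contribution determines when such a client exists, and with which factor. The result covers all positive LDQL queries over finite Webs without blank nodes. The task is to return the answers and their *sources*, that is, the documents used in some derivation of an answer. At any moment of an execution, certain minimal sets of unvisited URIs could still produce a new derivation. We call them *frontiers*, and the *width* of a query is the supremum of their sizes. We show that repeatedly looking up a whole frontier is competitive with ratio equal to the width. We also show that no deterministic client does better, and that the width can be computed from the query.

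Our second contribution relates the cost to the operators of LDQL. Joins, unions and projections of regular navigation paths always admit instance-optimal execution. Each level of tests under a star can raise the cost by one power of the optimum. Subqueries under a star can make it unbounded in terms of the optimum.

Finally, we examine the role of sources. For Web-safe positive queries, the same characterization holds for proving that a result is empty. For computing arbitrary results without sources, no decidable characterization exists.

Section 2 fixes the data model and the queries, and Section 3 defines the cost model and the width. Section 4 presents the main theorems. Sections 5 and 6 treat nesting and execution without sources. Section 7 discusses earlier work, and Section 8 concludes. Complete proofs are in the Appendix.

## 2 Data Model and Queries

Let $\mathcal U$ and $\mathcal L$ be disjoint, countably infinite sets of URIs and literals. Their elements are *terms*, and a *triple* belongs to $\mathcal U\times\mathcal U\times(\mathcal U\cup\mathcal L)$. Without blank nodes, a Web in the sense of [13] amounts to a partial function $W$, with finite domain, from URIs to finite sets of triples. A *lookup* of $u$ returns the document $W(u)$, or fails if $W(u)$ is undefined. The Web is fixed during an execution. An *instance* $(W,S)$ consists of a Web and a finite set $S$ of seed URIs.

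### 2.1 Positive LDQL

Queries $q$ and link path expressions (LPEs) $e$ have the following syntax:

$$q ::= \langle e,P\rangle \mid \mathsf{SEED}\ U\ q \mid \mathsf{SEED}\ ?v\ q \mid q\ \mathsf{AND}\ q \mid q\ \mathsf{UNION}\ q \mid \pi_V\, q$$

$$e ::= \varepsilon \mid lp \mid e/e \mid (e|e) \mid e^* \mid [e] \mid \langle ?v,q\rangle$$

A link pattern $lp$ is a triple in which any position may also hold $+$, for the context URI, or $\_$, for a position that can be followed. We call $[e]$ a *test* and $\langle ?v,q\rangle$ a *subquery*. A query is *positive* if each SPARQL pattern $P$ in it is built from triple patterns and the empty pattern $\{\}$ by AND, UNION and GRAPH. **All queries in this paper are positive.**

We restate the semantics [13, Definition 5] in logical form. An instance is a structure on $\mathcal U\cup\mathcal L$ with four relations:

- $\mathrm{Uri}(u)$, for $u\in\mathcal U$;
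- $\mathrm{Seed}(u)$, for $u\in S$;
- $\mathrm{Doc}(u)$, for $u$ in the domain of $W$;
- $\mathrm{Tr}(u,t)$, for each triple $t\in W(u)$.

Formulas are built from these atoms, equalities, true and false, using $\wedge$, $\vee$, $\exists$ and star. Here $\varphi^*(x,y)$ is the reflexive transitive closure of a formula with no free variables other than $x,y$. An LPE $e$ leads from $x$ to $y$ if the following formula $\varphi_e(x,y)$ holds.

| $e$ | $\varphi_e(x,y)$ |
|---|---|
| $\varepsilon$ | $\mathrm{Doc}(x)\wedge x=y$ |
| $lp$ | $\mathrm{Doc}(x)\wedge\mathrm{Doc}(y)\wedge\bigvee_t\exists\bar z\,\mathrm{Tr}(x,t)$ |
| $e_1/e_2$ | $\exists z\,(\varphi_{e_1}(x,z)\wedge\varphi_{e_2}(z,y))$ |
| $e_1\vert e_2$ | $\varphi_{e_1}(x,y)\vee\varphi_{e_2}(x,y)$ |
| $e_1^*$ | $\mathrm{Doc}(x)\wedge\varphi_{e_1}^*(x,y)$ |
| $[e_1]$ | $x=y\wedge\exists z\,\varphi_{e_1}(x,z)$ |
| $\langle ?v,q\rangle$ | $\mathrm{Doc}(x)\wedge\mathrm{Uri}(y)\wedge\bigvee_\psi\exists\bar z\,\psi[?v:=y]$ |

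In the second row, $t$ arises from $lp$ by putting $x$ for each $+$, $y$ for one $\_$, and variables $\bar z$ for the other occurrences of $\_$. In the last row, $\psi$ ranges over those formulas of $q$, with the single seed $x$, in which $?v$ is free. The tuple $\bar z$ lists their other SPARQL variables.

A query has a finite set of formulas, written with a placeholder $\sigma$ for the seed predicate. Its *result* consists of the satisfying assignments of these formulas.

- For $\langle e,P\rangle$, let $D(z)=\exists x\,(\sigma(x)\wedge\varphi_e(x,z)\wedge\mathrm{Doc}(z))$. A triple pattern $t$ becomes $\exists z\,(D(z)\wedge\mathrm{Tr}(z,t))$, and $\{\}$ becomes true. The operator $\mathsf{GRAPH}\ g$ adds the conjunct $D(g)$, as in standard SPARQL, and the triple patterns that it governs become $\mathrm{Tr}(g,t)$.
- AND takes pairwise conjunctions, UNION unites the two sets of formulas, and $\pi_V$ quantifies the SPARQL variables outside $V$.
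- $\mathsf{SEED}\ U$ sets $\sigma(x)$ to $\bigvee_{u\in U}x=u$. The operator $\mathsf{SEED}\ ?v$ sets it to $x={?v}$ and adds the conjunct $\mathrm{Uri}(?v)$. At the top level, $\sigma$ is $\mathrm{Seed}$. All substitutions avoid capture.

### 2.2 Derivations and Sources

**Definition 1.** A **derivation** is a finite tree of formulas with values for their free variables, whose root is a formula of $q$. A conjunction has its conjuncts as children. A disjunction has one disjunct as its child, and an existential formula has one instance. A node $\varphi^*(a,b)$ has children $\varphi(a_0,a_1),\dots,\varphi(a_{m-1},a_m)$, its **iterations**, where $m\ge0$, $a_0=a$ and $a_m=b$. All atoms in the tree must be true.

A **source** of the derivation is a URI $u$ that occurs in one of its atoms as $\mathrm{Doc}(u)$ or $\mathrm{Tr}(u,\cdot)$. The **outcome** of $q$ on an instance is its result together with the set of sources of all derivations.

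A result can be infinite, as for $\mathsf{SEED}\ ?v\ \langle\varepsilon,\{\}\rangle$. It is then reported up to renaming of the URIs that the client has not encountered. This affects no lookup count.

A *homomorphism* is a map on terms that fixes the terms of $q$ and preserves the four relations. It sends derivations to derivations and sources to sources.

*Example 1.* Our running example $q_{\mathrm{ex}}$ is the conjunction of

$$\mathsf{SEED}\,\{s\}\,\langle\varepsilon,(?y,p,?z)\rangle,\qquad \mathsf{SEED}\ ?y\,\langle\varepsilon,(?y,a,?v)\rangle,\qquad \mathsf{SEED}\ ?z\,\langle\varepsilon,(?z,b,?w)\rangle .$$

An answer $\mu$ has the sources $s$, $\mu(?y)$ and $\mu(?z)$. Let $W_{\mathrm{ex}}$ have a single document, at $s$, with the triples $(y_0,p,z_i)$ and $(y_i,p,z_0)$ for $1\le i\le n$. The result on this Web is empty.

## 3 Definition of the Cost Model and the Width

Fix a query $q$, and let $a_q$ be the number of URIs in it.

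**Definition 2.** A **certificate** for $(W,S)$ is a finite set $C$ of URIs such that every Web that agrees with $W$ on $C$ has the same outcome for the seeds $S$. We write $\mathrm{cert}(W,S)$ for the least size of a certificate, or $\infty$ if there is none.

**Definition 3.** A **client** receives $S$, makes finitely many lookups, and returns the outcome. It may give up instead, but only if the instance has no certificate. A **randomized client** halts almost surely and meets this requirement with probability at least $2/3$ on each instance.

A client is **$\rho$-competitive** if its expected number of lookups is at most $\rho\cdot\mathrm{cert}(W,S)+O(1)$ on all instances with a certificate. It is **instance-optimal** if this holds for some finite $\rho$.

Clients are deterministic unless stated otherwise. When a client returns an outcome, its lookups form a certificate. Conversely, a client tailored to one instance can check a smallest certificate first. Thus $\mathrm{cert}(W,S)$ is the cost of the best client for $(W,S)$. Since clients may give up, we need not assume Web-safeness.

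*Example 2.* The set $\{s,y_0,z_0\}$ is a certificate for $W_{\mathrm{ex}}$. Algorithm 3 of [13] executes the conjuncts one after another. In either admissible order, it looks up all $n+1$ values of $?y$ or all $n+1$ values of $?z$. So it is not instance-optimal, even if the order is chosen separately for each Web.

A *state* $K$ records a seed set and finitely many lookups with their responses. These must include the lookups of all URIs in $q$. Let $W_K$ be the Web formed by the retrieved documents. A term is *known* if it has been looked up or occurs in $q$, in the seed set, or in a retrieved document. A known URI that has not been looked up is *open*. A URI that is not known is *fresh*.

To make a URI $u$ a *wildcard* is to declare $\mathrm{Doc}(u)$ true, and $\mathrm{Tr}(u,t)$ true for every triple $t$. For a set $F$ of open URIs, let $K[F]$ be $W_K$, with its seeds, after making wildcards of all members of $F$ and all fresh URIs.

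**Definition 4.** A source is **new** if it has not been looked up in $K$. A set $F$ of open URIs is **live** if $K[F]$ has a derivation with a new source. A **frontier** is an inclusion-minimal live set. The **width** $w(q)$ is the supremum of the sizes of all frontiers of all states, or $0$ if there are none.

*Example 3.* After the URIs of $q_{\mathrm{ex}}$ have been looked up in $W_{\mathrm{ex}}$, the frontiers are the pairs $\{y_0,z_i\}$ and $\{y_i,z_0\}$. No derivation has more than two sources other than $s$. Hence $w(q_{\mathrm{ex}})=2$.

## 4 Optimal Execution of LDQL Queries

Two lemmas lead to the algorithm.

**Lemma 1.** *Let the state $K$ agree with the instance $(W,S)$.*

1. *Every certificate for $(W,S)$ intersects every live set.*
2. *If the set of all open URIs is not live, then $W$ and $W_K$ have the same outcome.*

**Lemma 2.** *For fixed $q$, liveness can be decided and a frontier can be found in polynomial time.*

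The client **Frontier** works as follows.

1. Look up the URIs of $q$.
2. If the set of all open URIs is not live, return the outcome on $W_K$.
3. Find any frontier $F$. If $F$ is empty, give up. Otherwise look up all members of $F$ and go to step 2.

We call the lookups of one execution of step 3 a *round*.

**Theorem 1.** *For every positive query $q$, Frontier is a client. For fixed $q$, its running time is polynomial in the size of the seed set and the retrieved data. If $w(q)$ is finite, then on every instance with a certificate it makes at most*

$$a_q+w(q)\cdot\mathrm{cert}(W,S)$$

*lookups. On such an instance it also makes at most $a_q+3w(q)E$ lookups, where $E$ is the expected number of lookups of any randomized client there.*

The proof shows that there are at most $\mathrm{cert}(W,S)$ rounds. So with $w(q)$ parallel connections and lookups of equal duration, Frontier needs no more lookup time after step 1 than the best sequential client for the instance.

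The factor $w(q)$ cannot be improved for any query.

**Theorem 2.** *Let $q$ be a positive query. No deterministic client is $\rho$-competitive for $0\le\rho<w(q)$. No randomized client is $\rho$-competitive for $0\le\rho<w(q)/144$.*

*Proof (Sketch).* Take a frontier of size $k$ and replace each member by a group of $n$ copies. A new derivation needs a document in every group. One group without documents therefore gives a certificate of size $n+O(1)$. Finding that group takes $kn$ lookups. ∎

The width is a supremum over states of unbounded size, for a language with nested recursion. It can nevertheless be determined.

**Theorem 3.** *There is an algorithm that, given a positive query $q$, computes $w(q)\in\mathbb N\cup\{\infty\}$.*

*Proof (Sketch).* Unfolding a derivation turns any frontier into one that is at least as large and belongs to a state of bounded treewidth. Being a frontier is definable in monadic second-order logic. The frontier sizes of such states therefore form a computable semilinear set. ∎

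**Corollary 1.** *For a positive query $q$, the following are equivalent, and it is decidable whether they hold: $w(q)$ is finite; $q$ has an instance-optimal client; $q$ has an instance-optimal randomized client. If they hold, the best deterministic competitive ratio is exactly $w(q)$.*

## 5 The Cost of Nesting

**Definition 5.** A positive query is **regular** if no subquery occurs under a star. Its **depth** is the largest number of nested stars each of which has a test in its scope.

Regular queries of depth 0 allow arbitrary regular expressions over link patterns and all query operators. They also allow tests and subqueries outside stars.

**Theorem 4.** *Every regular query of depth 0 has finite width, so Frontier is instance-optimal for it.*

The reason is that an unvisited document might link anywhere. A path that enters one can be rerouted straight to its endpoint. Tests along the path obstruct this argument, because each may depend on a different unvisited document.

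**Theorem 5.** *Let $d\ge0$, and write $c$ for $\mathrm{cert}(W,S)$.*

1. *Every regular query of depth $d$ has a client that makes $O((c+1)^{d+1})$ lookups whenever $c$ is finite.*
2. *There is a Web-safe regular query $q_d$ of depth $d$ with the following property. For every $n$, every randomized client makes $\Omega(n^{d+1})$ expected lookups on some instance with $c\le(d+1)n+1$.*
3. *There is a Web-safe positive query $q_\infty$ with the following property. For every $k$, every randomized client makes $\Omega(k)$ expected lookups on some instance with $c\le2$.*

*The instances in 2 and 3 have one seed and an empty result.*

Hartig and Pérez show that subqueries can simulate tests [13, Proposition 1]. Theorem 5 gives separations in the other direction.

**Corollary 2.** *For $d\ge1$, the query $q_d$ is not equivalent to a regular query of smaller depth. The query $q_\infty$ is not equivalent to any regular query.*

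## 6 Execution without Sources

For some queries the result already determines the sources. This holds for conjunctions of queries $\mathsf{SEED}\ ?x\ \langle\varepsilon,B\rangle$ and $\mathsf{SEED}\ \{u\}\ \langle\varepsilon,B\rangle$, where each $B$ is a nonempty conjunction of triple patterns. For these queries, which include $q_{\mathrm{ex}}$, Section 4 applies to ordinary query evaluation.

We next consider deciding whether the result is empty, as a SPARQL ASK query does. An empty result has no sources, so its certificates are exactly the finite sets of lookups that prove emptiness. Define $w_0(q)$ like $w(q)$, using only states $K$ for which the result on $W_K$ is empty.

**Theorem 6.** *Let $q$ be a Web-safe positive query. Then $w_0(q)$ is computable, and the following hold.*

1. *Let $\rho\ge0$. Some deterministic algorithm that decides emptiness makes at most $\rho\cdot\mathrm{cert}(W,S)+O(1)$ lookups on all instances with empty result if and only if $\rho\ge w_0(q)$.*
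2. *Suppose that $w_0(q)$ is finite. On every instance, Frontier stopped at its first answer makes at most $a_q+w_0(q)(c^\downarrow+1)$ lookups. Here $c^\downarrow$ is the maximum of $\mathrm{cert}(W',S)$ over the Webs $W'$ with empty result that arise from $W$ by deleting documents, or $0$ if there are none.*

Thus, for finite $w_0(q)$, one algorithm is worst-case optimal on all classes of instances closed under deleting documents, up to the factor $w_0(q)$ and an additive constant.

For nonempty results, a tailored client may find a witness by luck and stop, while other clients must search. Requiring all sources removes this effect. Without that requirement, Corollary 1 has no decidable counterpart.

**Theorem 7.** *Replace "outcome" by "result" in Definitions 2 and 3. It is then undecidable whether a Web-safe positive query without stars has an instance-optimal client.*

## 7 Comparison with Previous Work

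**Link traversal.** Web-safeness [13,14] concerns whether finitely many lookups suffice. Hartig and Özsu [12] evaluate heuristics for ordering lookups, and Tam et al. [17] reduce the search space by using RDF shapes. We know of no earlier competitive analysis of LDQL execution.

**Access limitations.** Benedikt, Gottlob and Senellart [2] study whether a single access can eventually contribute a new answer. Liveness is a related notion for sets of lookups. Relevance alone does not give our bounds: in Example 3, all $2n+2$ open URIs are relevant, although two of them settle the query.

**Certificates.** Instance optimality is due to Fagin, Lotem and Naor [9]. Ngo et al. [15] analyze join algorithms against certificates in a comparison model, and Grossman, Komargodski and Naor [10] study instance optimality of decision trees.

The closest work is on priced evaluation of Boolean functions, begun by Charikar et al. [4]. Cicalese and Laber [5] show that the best competitive ratio for a monotone function, under worst-case prices, is the size of its largest minterm or maxterm. Frontiers play the role of minterms. Our charging argument is the classical one for hitting sets [1] and decision trees [3], and the comparison with randomized clients uses block sensitivity [16].

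These results on Boolean functions concern a given function of given variables. On the Web, the variables are discovered during the execution, and one query induces infinitely many functions. Our contribution is to identify the resulting ratio, show that it is tight with unit prices for every positive query, compute it, and establish the hierarchy of Theorem 5. Combining unfoldings of recursive queries with monadic second-order logic goes back to Courcelle [6].

## 8 Concluding Remarks and Future Work

For positive LDQL queries with source tracking, one computable number describes the cost of not knowing the Web in advance. Our procedure for computing it passes through monadic second-order logic, and we give no elementary bound on its running time. The exact complexity is open, as is the exact randomized ratio. For queries of infinite width, we do not know whether the optimal growth rate can be determined effectively. Our results do not cover OPT, FILTER, BIND, blank nodes, or Webs that change during an execution.

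## References

1. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms 2(2) (1981)
2. Benedikt, M., Gottlob, G., Senellart, P.: Determining relevance of accesses at runtime. In: PODS (2011)
3. Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS (1987)
4. Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., Sahai, A.: Query strategies for priced information. J. Comput. Syst. Sci. 64(4) (2002)
5. Cicalese, F., Laber, E.S.: On the competitive ratio of evaluating priced functions. J. ACM 58(3) (2011)
6. Courcelle, B.: Recursive queries and context-free graph grammars. Theor. Comput. Sci. 78(1) (1991)
7. Courcelle, B., Engelfriet, J.: Graph Structure and Monadic Second-Order Logic. Cambridge University Press (2012)
8. Parikh, R.: On context-free languages. J. ACM 13(4) (1966)
9. Fagin, R., Lotem, A., Naor, M.: Optimal aggregation algorithms for middleware. J. Comput. Syst. Sci. 66(4) (2003)
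10. Grossman, T., Komargodski, I., Naor, M.: Instance complexity and unlabeled certificates in the decision tree model. In: ITCS (2020)
11. Gurevich, Y., Lewis, H.R.: The inference problem for template dependencies. Information and Control 55 (1982)
12. Hartig, O., Özsu, M.T.: Walking without a map: Ranking-based traversal for querying Linked Data. In: ISWC (2016)
13. Hartig, O., Pérez, J.: LDQL: A query language for the Web of Linked Data (extended version). arXiv:1507.04614 (2015)
14. Hartig, O., Pirrò, G.: SPARQL with property paths on the Web. Semantic Web 8(6) (2017)
15. Ngo, H.Q., Nguyen, D.T., Ré, C., Rudra, A.: Beyond worst-case analysis for joins with Minesweeper. In: PODS (2014)
16. Nisan, N.: CREW PRAMs and decision trees. SIAM J. Comput. 20(6) (1991)
17. Tam, B.-E., Van Herwegen, J., Colpaert, P., Verborgh, R., Taelman, R.: Traveling with a map: Reducing the search space of link traversal queries using RDF shapes. arXiv:2610.11701 (2026)
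18. Vardi, M.Y.: The implication and finite implication problems for typed template dependencies. J. Comput. Syst. Sci. 28(1) (1984)

## A Proofs

### A.1 Proof of Lemma 1

For a finite set $C$ of URIs, let $W^C$ be the instance $(W,S)$ after making every URI outside $C$ a wildcard.

**Claim 1.** *If $W^C$ has a derivation with a source $u\notin C$, then $C$ is not a certificate.*

Let $W_1$ agree with $W$ on $C$, and give each source outside $C$ the finitely many triples that the derivation uses there. The derivation is valid in $W_1$, so $u$ is a source in $W_1$. Delete the document of $u$ to obtain $W_2$. Both Webs agree with $W$ on $C$, and their outcomes differ. This proves the claim.

For part 1, let $F$ be live, and let $C$ be a finite set disjoint from $F$. Take a derivation in $K[F]$ with a new source. Permutations of the fresh URIs are automorphisms of $K[F]$, so we may assume that its fresh URIs avoid $C$. All its new sources then lie outside $C$ and are wildcards in $W^C$. Its atoms at the other sources hold in $W$, and hence in $W^C$. By Claim 1, $C$ is not a certificate.

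For part 2, let $O$ be the set of open URIs. Every URI that has not been looked up is a wildcard in $K[O]$. So each derivation in $W$ is one in $K[O]$. It has no new source, and is therefore a derivation in $W_K$. Conversely, each derivation in $W_K$ is one in $W$. ∎

### A.2 Proof of Lemma 2

Fix a fresh URI $\star$. Sending all terms that are not known to $\star$ is a homomorphism from $K[F]$ onto its restriction to the known terms and $\star$. It preserves new sources. Liveness can therefore be tested in this finite restriction.

Let $\mathrm{New}$ hold for the URIs that have not been looked up. For each formula $\varphi$, define $\widehat\varphi$ as follows. An atom $\mathrm{Doc}(x)$ or $\mathrm{Tr}(x,t)$ receives the conjunct $\mathrm{New}(x)$, and all other atoms become false. The operation commutes with $\vee$ and $\exists$. Finally,

$$\widehat{\varphi\wedge\psi}=(\widehat\varphi\wedge\psi)\vee(\varphi\wedge\widehat\psi),$$

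$$\widehat{\varphi^*}(x,y)=\exists z\,\exists z'\,\bigl(\varphi^*(x,z)\wedge\widehat\varphi(z,z')\wedge\varphi^*(z',y)\bigr).$$

By induction, $\widehat\varphi$ holds exactly when $\varphi$ has a derivation with a source in $\mathrm{New}$. So liveness is expressed by a fixed sentence, which can be evaluated in polynomial time.

Liveness is monotone in $F$. To find a frontier, start with all open URIs and discard them one at a time whenever the remainder stays live. ∎

### A.3 Proof of Theorem 1

Each round looks up at least one further URI that occurs in $S$ or $W$, so Frontier halts. A returned outcome is correct by Lemma 1(2). If the empty set is live, no certificate exists, by Lemma 1(1). The time bound follows from Lemma 2. To test whether $u$ is a source in $W_K$, use the formulas of A.2 with $\mathrm{New}=\{u\}$.

Suppose that a certificate exists, and let $F_1,\dots,F_R$ be the frontiers of the rounds. They are pairwise disjoint, and every certificate intersects each of them. Hence $R\le\mathrm{cert}(W,S)$. Frontier makes at most $a_q+w(q)R$ lookups, which gives the first bound.

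Now fix a randomized client and $\eta>0$. Since $\mathcal U$ is countable, some finite set $C$ contains all lookups of this client on $(W,S)$ with probability at least $1-\eta$. By Lemma 1, $C\setminus F_i$ is not a certificate. So some Web $W_i$ agrees with $W$ on $C\setminus F_i$ and has a different outcome.

The client returns the outcome of $W$ with probability at least $2/3$ on $W$, and at most $1/3$ on $W_i$. With the same random choices, the two runs coincide while they stay in $C\setminus F_i$. The run on $W$ therefore enters $F_i$ with probability at least $1/3-\eta$. Summing over $i$ and letting $\eta\to0$ gives $E\ge R/3$. ∎

### A.4 Proof of Theorem 2

We first isolate the search problem behind the lower bounds.

**Lemma 3.** *Fix a seed set and $k$ disjoint groups of $n$ URIs. For each set $X$ that consists of at most one URI from each group, let $W(X)$ be a Web. Assume that these Webs agree outside the groups. Assume also that a group member has a document exactly when it is in $X$, and that this document does not depend on $X$.*

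*Suppose that an algorithm must return a fixed value $R_0$ when $X$ misses a group, and must not return $R_0$ when $X$ meets every group. Then a deterministic algorithm makes at least $kn$ lookups on some $W(X)$ for which $X$ misses a group. An algorithm with error at most $1/3$ makes at least $kn/144$ expected lookups on some such Web.*

*Proof.* In the deterministic case, an adversary lets each lookup of a group member fail, with one exception. The last untried member of a group succeeds if another group still has an untried member.

As long as an untried member remains, every exhausted group has a document. The responses are then consistent both with an $X$ that meets all groups and with one that misses a group. So the algorithm must try all $kn$ members. The group exhausted last is missed.

In the randomized case, choose a member $\tau_j$ of each group $j$ and an index $i$, all uniformly and independently. Let $\tau=\{\tau_1,\dots,\tau_k\}$. The runs on $W(\tau\setminus\{\tau_i\})$ and $W(\tau)$ coincide until $\tau_i$ is looked up. This lookup therefore occurs with probability at least $1/3$.

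Consider the first $T=\lfloor kn/24\rfloor$ lookups on $W(\tau)$. If fewer than $n/2$ members of a group have been tried, a lookup in that group discovers its document with conditional probability at most $2/n$. At most $2T/n$ groups have $n/2$ or more members tried. The expected number of members of $\tau$ discovered is thus at most $4T/n$.

This run is independent of $i$. So $\tau_i$ is among its first $T$ lookups with probability at most $4T/(kn)\le1/6$. Hence, with probability at least $1/6$, the run on $W(\tau\setminus\{\tau_i\})$ makes at least $T+1>kn/24$ lookups. Averaging over $\tau$ and $i$ completes the proof. ∎

Now let $K$ be a state with seeds $S$ and a frontier $F=\{z_1,\dots,z_k\}$, where $k\ge1$. We may assume that $F$ is the set of all open URIs. Indeed, recording failed lookups for the other open URIs does not change which subsets of $F$ are live.

Fix a derivation $\delta$ in $K[F]$ with a new source. Each $z_i$ is a source of $\delta$, since otherwise $F\setminus\{z_i\}$ would be live.

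Let group $i$ consist of $z_i$ and $n-1$ fresh URIs that do not occur in $\delta$, with the groups pairwise disjoint. Let $h$ send group $i$ to $z_i$ and fix all other terms. Use the seeds $h^{-1}(S)$, and define $W(X)$ as follows.

- A URI with a document in $K$ receives the $h$-preimage of that document.
- A fresh source of $\delta$ receives the $h$-preimage of the triples that $\delta$ uses there.
- A member of $X$ in group $i$ receives the $h$-preimage of the triples that $\delta$ uses at $z_i$.
- All other lookups fail.

Let $C_0$ be the set of URIs looked up in $K$. Suppose that $X$ misses group $i$, and let $C$ be the union of $C_0$ and that group. Let $W'$ be any Web that agrees with $W(X)$ on $C$.

Then $h$ is a homomorphism from $W'$ to $K[F\setminus\{z_i\}]$. It maps the documents at $C_0$ to their originals, group $i$ has no documents, and every other URI is sent to a wildcard. Moreover, URIs outside $C_0$ stay outside $C_0$.

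Since $F\setminus\{z_i\}$ is not live, every derivation in $W'$ has all its sources in $C_0$. Thus $C$ is a certificate of size $|C_0|+n$. The outcome is a fixed value $R_0$, independent of $X$, whose sources lie in $C_0$.

Suppose instead that $X$ meets all groups. Replace each $z_i$ in $\delta$ by the member of $X$ in group $i$. No $z_i$ occurs in $q$, so this gives a derivation in $W(X)$. It has sources outside $C_0$, so the outcome is not $R_0$.

Lemma 3 now applies. Letting $n\to\infty$ shows that a competitive ratio is at least $k$, or at least $k/144$ for randomized clients. This holds for the size $k$ of every frontier. ∎

### A.5 Proof of Theorem 3

Encode a state $K$ as a finite structure $\mathfrak A_K$. Its elements are the known terms and one fresh URI $\star$. It has the four relations of $W_K$, a predicate for the URIs that have been looked up, and names for $\star$ and the terms of $q$.

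**Claim 2.** *From $q$ one can compute a number $b$ with the following property. If some state has a frontier $F$, then some state $K'$ has a frontier $F'$ with $|F'|\ge|F|$, where $\mathfrak A_{K'}$ has treewidth at most $b$.*

Let $F$ be a frontier of $K$. As in A.4, assume that $F$ is the set of all open URIs. Take a derivation $\delta$ in $K[F]$ with a new source.

*Unfolding.* Introduce a separate symbol for each free variable of the root, each existential choice, and each intermediate point of a star in $\delta$. Identify two symbols if an equality atom or a star without iterations equates them. Identify a symbol with a term of $q$ if that term is its value.

Realize the remaining symbols as distinct terms outside $q$, each a URI or a literal according to its value. This gives a tree $\delta'$ of the same shape as $\delta$, with a set $A$ of relational atoms. The map $h$ that sends each symbol to its value, and fixes the terms of $q$, sends $\delta'$ to $\delta$.

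*Treewidth.* Before the identifications, give each node the bag of symbols for its free variables. Replace a star node with points $a_0,\dots,a_m$, where $m\ge1$, by a path of bags $\{a_j,a_{j+1},a_m\}$. Attach each iteration to its bag. Add the terms of $q$ to all bags.

This is a tree decomposition in which every atom lies in a bag. Its bag size is bounded by a number computable from $q$. Each identification merges two elements of a common bag, so it preserves the decomposition and the bound.

*The state $K'$.* Its seeds are the $u$ with $\mathrm{Seed}(u)\in A$. It has looked up the URIs of $q$, and each URI $u$ of $\delta'$ for which $K$ has looked up $h(u)$. The lookup of $u$ fails if that of $h(u)$ fails. Otherwise it returns $\{t:\mathrm{Tr}(u,t)\in A\}$. The structure $\mathfrak A_{K'}$ inherits the treewidth bound.

Let $O'$ be the set of open URIs of $K'$. Then $\delta'$ is a derivation in $K'[O']$ with a new source, so $O'$ contains a frontier $F'$. Each $u\in O'$ occurs among the seeds or in a document of $K'$. Hence $h(u)$ is known in $K$ and has not been looked up. That is, $h(O')\subseteq F$.

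Apply $h$ to the known terms of $K'$, and send every other term to one fresh URI of $K$. This is a homomorphism from $K'[F']$ to $K[h(F')]$ that preserves new sources. Thus $h(F')$ is a live subset of $F$. Minimality gives $h(F')=F$, so $|F'|\ge|F|$. This proves the claim.

*Definability.* A first-order sentence says that a finite structure encodes a state. It requires that:

- the named terms are distinct and have the right kinds, and the URIs of $q$ have been looked up;
- seeds and looked-up terms are URIs, and every term in $\mathrm{Doc}$ has been looked up;
- $\mathrm{Tr}(u,s,p,o)$ implies $\mathrm{Doc}(u)$, $\mathrm{Uri}(s)$ and $\mathrm{Uri}(p)$;
- $\star$ is the only element that is not known.

The finite restriction of $K[F]$ used in A.2 is definable in $\mathfrak A_K$ from the set $F$. Stars are definable in monadic second-order logic (MSO). By A.2, liveness is therefore expressed by an MSO formula. So we can construct an MSO formula $\alpha(F)$ which says that the structure encodes a state and that $F$ is a minimal live set of open URIs.

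We use the following published result [7], which combines the translation of MSO into tree automata with Parikh's theorem [8]. *Given an MSO formula $\alpha(F)$ and a number $b$, the set of sizes $|F|$ such that $\alpha(F)$ holds in some finite structure of treewidth at most $b$ is effectively semilinear.*

From a semilinear description one can read off whether the set is empty or infinite, and otherwise its maximum. Every member of this set is a frontier size. By Claim 2, its supremum is $w(q)$. ∎

### A.6 Proof of Theorem 4

We first observe the following. Let $lp$ contain the symbol $\_$, let $x$ be a wildcard, and let $\mathrm{Doc}(y)$ hold. Then $lp$ leads from $x$ to $y$, by the triple that has $x$ for every $+$ and $y$ for every $\_$.

**Claim 3.** *Let $e$ contain no test or subquery. In $K[F]$, any derivation of $\varphi_e(a,b)$ can be replaced by one with at most two new sources. If the original has a new source, so does the replacement.*

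The derivation follows a word $lp_1\cdots lp_m$ in the language of $e$ along URIs $a=u_0,\dots,u_m=b$. These URIs are its sources. If none is new, keep the derivation. Otherwise let $u_i$ be the first new source, which is a wildcard. Replace each of $u_{i+1},\dots,u_{m-1}$ by $u_i$. Each $lp_j$ contains $\_$, since it was matched, so all steps remain valid by the observation. Now only $u_i$ and $u_m$ can be new. This proves the claim.

Let $q$ be regular of depth 0, and let $F$ be a frontier. Take a derivation in $K[F]$ with a new source, and apply Claim 3 to its outermost stars. The part of the derivation outside stars has size bounded in terms of $q$. The new derivation therefore has a bounded number of open sources. They form a live subset of $F$, which must be $F$ itself. ∎

### A.7 Proof of Theorem 5

**Part 1.** We extend the observation of A.6 to expressions with tests.

**Claim 4.** *Let $e$ contain no subquery, and suppose that $\varphi_e(a,b)$ holds in a structure with a wildcard $x$. Then $\varphi_e(x,x)$ holds. If $a\ne b$, then $\varphi_e(x,b)$ holds too.*

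We use induction on $e$. For link patterns, both statements follow from the observation. The first statement passes directly through all other operators.

The second is vacuous for $\varepsilon$ and tests, and immediate for alternatives. For $e_1/e_2$, let $z$ be the intermediate URI. If $z\ne b$, use $\varphi_{e_1}(x,x)$ and $\varphi_{e_2}(x,b)$. If $z=b$, use $\varphi_{e_1}(x,b)$ and $\varphi_{e_2}(b,b)$. For a star, apply the induction hypothesis to the last iteration with distinct endpoints, which ends in $b$. This proves the claim.

**Claim 5.** *Let $q$ be regular of depth $d$, let $\ell\ge1$, and let $K$ have a live set. One can compute a set $H(K,\ell)$ of $O(\ell^d)$ open URIs that intersects every certificate of size at most $\ell$, for every instance that agrees with $K$.*

Let $O$ be the set of open URIs. Take a smallest derivation in $K[O]$ with a new source; by A.2, it can be found in a finite structure. No URI occurs three times among the points $a_0,\dots,a_m$ of a star. Otherwise there would be two disjoint loops, and one could be deleted without losing a chosen atom with a new source.

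Apply Claim 3 to the maximal stars that contain no test, and call the resulting derivation $\delta$. This leaves the points of the other stars unchanged.

Now prune $\delta$ from the root downward. At each star that contains a test and has more than $2\ell+2$ iterations, keep only the first $2\ell$ iterations and the last two. Let $H(K,\ell)$ be the set of open sources of the remaining atoms.

A maximal star without tests contributes at most two such sources. Every other star keeps at most $2\ell+2$ iterations, and at most $d$ of these stars are nested. So $|H(K,\ell)|=O(\ell^d)$.

Let $(W,S)$ agree with $K$, and let $C$ be a set of at most $\ell$ URIs disjoint from $H(K,\ell)$. Permute the fresh URIs of $\delta$ so that they avoid $C$. As in A.1, every remaining atom holds in $W^C$. We rebuild a derivation in $W^C$ from the leaves upward.

Only the pruned stars need attention. Consider one with body $e$ and points $a_0,\dots,a_m$. By induction, its remaining iterations have derivations in $W^C$. The points $a_0,\dots,a_{2\ell}$ include at least $\ell+1$ distinct URIs. So some $a_i$ with $i\le2\ell$ is outside $C$, and is a wildcard.

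One of the last two iterations has distinct endpoints and ends in $a_m$. By Claim 4, $\varphi_e(a_i,a_m)$ holds. Hence $a_0,\dots,a_i,a_m$ gives a derivation of the star, and it has the source $a_i\notin C$.

If some star was pruned, a topmost pruned star gives the rebuilt derivation a source outside $C$. If none was pruned, the new source of $\delta$ is outside $C$. By Claim 1, $C$ is not a certificate. This proves Claim 5.

The client first looks up the URIs of $q$. It then runs phases $\ell=1,2,4,\dots$, each of $\ell$ rounds. In a round, it returns the outcome on $W_K$ if no set is live, and gives up if the empty set is live. Otherwise it looks up $H(K,\ell)$.

By Lemma 1, its decisions are correct. To see that it halts, note that the state can change only finitely often. For a fixed state and large $\ell$, nothing is pruned. Then $H(K,\ell)$ is live, so it is nonempty unless the client gives up.

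Let $C$ be a certificate of size $c$, and consider the first phase with $\ell\ge c$. Every round of this phase that does not return looks up a further member of $C$. Once all of $C$ has been looked up, no set is live, by Lemma 1(1). So no lookups occur after this phase. Summing $O(\ell^{d+1})$ over the phases gives the bound.

**Part 2.** For URIs $p,r,f$, abbreviate the link patterns $\langle+,p,\_\rangle$, $\langle+,r,\_\rangle$ and $\langle+,f,\_\rangle$ by $p$, $r$ and $f$. Define

$$e_0=r,\qquad e_j=r/([e_{j-1}]/p)^*/f,\qquad q_d=\langle[e_d],\ \mathsf{GRAPH}\ ?x\ \{\}\rangle .$$

This query is regular of depth $d$. It has no operator $\mathsf{SEED}\ ?v$, so it is Web-safe [13, Section 5].

A $p$-link from $u$ to $v$ is the triple $(u,p,v)$ in the document of $u$, and likewise for $r$ and $f$. Let $t$ be a URI whose document has only an $f$-link to $t$. Build a tree of distinct URIs whose root is the seed and has level $d$.

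- A node $v$ of level $j\ge1$ has children $v_1,\dots,v_n$ of level $j-1$. There is an $r$-link from $v$ to $v_1$, and there are $p$-links along $v_1,\dots,v_n,t$.
- A node of level 0 has $r$-links to its own group of $n$ further URIs.

There are $n^d$ groups. In $W(X)$, the members of $X$ have empty documents, and lookups of the other group members fail.

The test $[e_0]$ holds at a node of level 0 exactly when $X$ meets its group. The test $[e_j]$ holds at a node of level $j$ exactly when $[e_{j-1}]$ holds at all its children. Thus the result is nonempty exactly when $X$ meets every group.

Suppose that $X$ misses a group. Let $C$ consist of that group, the tree nodes on the branch leading to it, and all earlier siblings of these nodes. Then $|C|\le(d+1)n+1$.

In every Web that agrees with $W(X)$ on $C$, the test $[e_0]$ fails at the bottom of the branch. Suppose that $[e_{j-1}]$ fails at the child $v_i$ on the branch. Then the star in $e_j$, entered from the parent $v$, reaches only nodes among $v_1,\dots,v_i$. None of them has an $f$-link, so $[e_j]$ fails at $v$. By induction, the result is empty, and $C$ is a certificate. Lemma 3 with $k=n^d$ gives the lower bound.

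**Part 3.** For URIs $g,p,t$, define

$$e=\bigl\langle ?v,\ \langle\varepsilon,\mathsf{GRAPH}\ ?x\ \{\}\rangle\ \mathsf{AND}\ (\mathsf{SEED}\,\{g\}\,\langle\varepsilon,(?x,p,?v)\rangle)\bigr\rangle,$$

$$q_\infty=\langle e^*,\ \mathsf{GRAPH}\ t\ \{\}\rangle .$$

This query is Web-safe for the same reason as $q_d$. The LPE $e$ leads from $x$ to a URI $y$ exactly when $x$ has a document and $(x,p,y)$ is in the document of $g$.

Let the document of $g$ describe the chain $s,v_1,\dots,v_k,t$, where $s$ is the seed. Give $s$, $t$ and the members of $X\subseteq\{v_1,\dots,v_k\}$ empty documents. The result is nonempty exactly when every $v_i$ is in $X$. If $v_i\notin X$, then $\{g,v_i\}$ is a certificate. Apply Lemma 3 to the $k$ groups $\{v_i\}$. ∎

### A.8 Proof of Corollary 2

On instances with empty result, equivalent queries have the same outcome and the same certificates. The arguments for parts 2 and 3 of Theorem 5 use only whether results are empty. They therefore apply to every equivalent positive query. A regular query as in the corollary would contradict part 1. ∎

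### A.9 Proof of Theorem 6

In Claim 2, the map $h$ sends the seeds and documents of $K'$ into those of $K$. It extends to a homomorphism from $W_{K'}$ to $W_K$. So if the result on $W_K$ is empty, the result on $W_{K'}$ is empty too. This condition is MSO-definable, and adding it to $\alpha$ shows that $w_0(q)$ is computable.

Stop Frontier as soon as the result on $W_K$ is nonempty. By monotonicity, the result on $W$ is then nonempty as well. Before this point Frontier never gives up. Indeed, Web-safeness provides a certificate for the empty result on $W_K$, so the empty set is not live.

Every round makes at most $w_0(q)$ lookups. On an instance with empty result, the argument of A.3 gives the upper bound in part 1. For the lower bound, apply A.4 to a state whose Web $W_K$ has an empty result. When $X$ misses a group, every derivation in $W(X)$ would map under $h$ to one in $W_K$, so the result is empty. When $X$ meets all groups, it is nonempty. Lemma 3 therefore applies to deciding emptiness.

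For part 2, suppose that there are $R\ge1$ rounds, and let $K$ be the state before the last one. The Web $W_K$ has an empty result and arises from $W$ by deleting documents. It agrees with all earlier states. Each of its certificates thus intersects the first $R-1$ frontiers, which are disjoint. Hence $R-1\le c^\downarrow$. ∎

### A.10 Proof of Theorem 7

A *rule* has the form $\forall\bar x\,(\beta(\bar x)\to\exists\bar y\,\eta(\bar x,\bar y))$, where $\beta$ and $\eta$ are conjunctions of relational atoms. It is undecidable whether a finite set of rules implies a given rule $\beta_0\to\exists\bar y\,\eta_0$ over finite databases [11,18].

Take a new relation $M$, and add the rule $\mathrm{true}\to\exists\bar x\,(\beta_0\wedge M(\bar x))$ to the given set. Call the resulting set $\Sigma$, and let $\gamma=\exists\bar x\,\exists\bar y\,(M(\bar x)\wedge\eta_0)$. The implication fails exactly when some finite database satisfies $\Sigma$ but not $\gamma$. Call such a database a *countermodel*.

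Replacing each atom $R(x_1,\dots,x_m)$ by $\exists t\,\bigwedge_iR_i(t,x_i)$ preserves the existence of countermodels. We may therefore assume that all relations are binary, and store databases as triples.

Fix URIs $g$ and $l$ that are not relation names. We read $\beta$, $\eta$ and $\gamma$ as queries of the form $\mathsf{SEED}\,\{g\}\,\langle\varepsilon,\cdot\rangle$. Define

$$\mathit{in}=\mathsf{SEED}\,\{g\}\,\langle\varepsilon,(g,l,?z)\rangle,\qquad \mathit{doc}=\mathsf{SEED}\ ?z\ \langle\varepsilon,\mathsf{GRAPH}\ ?z\ \{\}\rangle .$$

Let $q$ be the union of the following queries. Their variables are renamed apart, so their answers can be distinguished.

- (A) $\pi_\emptyset(\mathit{in}\ \mathsf{AND}\ \mathit{doc})$.
- (B) $\pi_{\{?z\}}(\gamma\ \mathsf{AND}\ \mathit{in}\ \mathsf{AND}\ \mathit{doc})$.
- (C) $\pi_{\{\bar x,?z\}}(\beta\ \mathsf{AND}\ \mathit{in}\ \mathsf{AND}\ (\eta\ \mathsf{UNION}\ \mathit{doc}))$, for each rule of $\Sigma$.

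Let $Z$ be the set of URIs $z\ne g$ with $(g,l,z)\in W(g)$, or the empty set if $g$ has no document. Looking up $g$ and $Z$ determines the result, so $q$ is Web-safe.

Suppose that there is no countermodel. Then any database stored at $g$ satisfies $\gamma$ or violates a rule. Accordingly, (B) or (C) reveals for each $z\in Z$ whether $z$ has a document. Every certificate for the result thus contains $Z$. The client that looks up $g$ and $Z$ is 1-competitive.

Suppose that there is a countermodel. Store it at $g$, and list a set $Z$ of $n$ URIs. The answers of (B) and (C) now depend only on $W(g)$, while (A) asks whether some member of $Z$ has a document.

If none does, a client must look up all of $Z$. Give a document to the member that it tries last. On this Web the client makes at least $n$ lookups, whereas $g$ and that member form a certificate for the result. Since $n$ is arbitrary, no client is instance-optimal. ∎
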